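\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\title{Extensive Chaos in Random Deep Neural Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that discrete-time dynamical systems parametrized by wide random neural networks are extensively chaotic. The networks have width $N$, any fixed depth, and Gaussian weights that are drawn once. There is no noise and no input. For the $\tanh$ activation and every gain $g>1$, the topological entropy and the attractor dimension are of order $N$ with probability tending to one. Moreover, there is an ergodic measure with entropy of order $N$ for which a positive fraction of the Lyapunov exponents lies near the mean-field value. The same expansion rates hold for an exponentially long time along all but an exponentially small fraction of orbits. The proof bounds the number of nearly orthogonal orbits with a common short description that can deviate from mean-field theory. This bound is uniform in time.
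\end{abstract}

\section{Introduction}

A neural network that is fed its own output is a dynamical system. Drgo\v na et al.~\cite{DTVV} showed that such a system is dissipative when its local linear operators are contractions. They also studied numerically the attractors and spectra of randomly generated networks outside this regime.

For large random networks there is a long-standing prediction. With weights of variance $g^2/N$ and the $\tanh$ activation, the dynamics should be chaotic for every $g>1$, in continuous time~\cite{SCS} and in discrete time~\cite{MSS,CDQS}. The chaos should also be \emph{extensive}: the entropy, the attractor dimension and the number of positive Lyapunov exponents should be proportional to $N$. Engelken, Wolf and Abbott~\cite{EWA} trace this conjecture to~\cite{SCS} and support it numerically.

The obstacle to a proof is the order of limits. Mean-field theory lets $N\to\infty$ at a fixed time. Entropy and Lyapunov exponents let time tend to infinity at fixed $N$, and after $N$ steps a single orbit has exposed all the randomness in the weights. We overcome this obstacle in discrete time. Our contributions are:
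\begin{itemize}
\item Upper and lower bounds of order $N$ on the topological entropy and the attractor dimension, for every $g>1$ and every depth.
\item An ergodic measure with entropy of order $N$ and with order $N$ Lyapunov exponents near the mean-field value.
\item A proof that typical orbits have the mean-field activity and the mean-field top exponent, with order $N$ unstable directions, up to time $e^{cN}$.
\end{itemize}

\section{Related Work}

Norm conditions~\cite{DTVV} and matrix inequalities~\cite{REN} certify that a neural dynamical system is stable. The behavior of unstable random networks has mostly been studied with the methods of statistical physics. The exponent $\lambda$ in~\eqref{eq:lambda} comes from that literature~\cite{MSS,CDQS,Poole}. Recently, Clark~\cite{Clark} derived the full Lyapunov spectrum at large $N$, and with it extensivity, in the same tradition. Wang and Dai~\cite{WD} develop a finite-time and asymptotic theory of the spectrum and treat time-uniform accuracy as a separate question. Wainrib and Touboul~\cite{WT} relate the onset of chaos to the expected number of equilibria.

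Rigorous mean-field limits are available on fixed time intervals~\cite{MS,Yang}. For related message passing iterations, the analysis reaches a number of steps almost linear in $N$~\cite{LW}. We know of no earlier proof of extensivity for the noise-free network at fixed width and infinite time.

Our proof borrows several ideas. Exposing a Gaussian matrix along adaptively chosen vectors is the conditioning technique of~\cite{Bolt,BM}. Using many nearly orthogonal replicas to afford a large union bound resembles Subag's method for spin glasses~\cite{Subag}. Removing a small bad set at each time is modeled on parameter exclusion~\cite{BC}. The count of nearly orthogonal vectors in Lemma~\ref{lem:loss} is a variant of rank bounds such as~\cite{Alon}, and the pigeonhole argument in Lemma~\ref{lem:pack} is familiar from discrepancy theory~\cite{Spencer}.

\section{Methods}

We first define the model and state the results. The proof occupies Sections~\ref{sec:mf}--\ref{sec:end}. The standard facts (F1)--(F6) that it uses are listed in the Appendix.

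\subsection{Random Deep Neural Dynamical Systems}

Fix a depth $L\ge1$, a gain $g>0$ and an activation $\sigma$, applied elementwise. Let $W_0,\dots,W_{L-1}$ be independent $N\times N$ matrices with independent centered Gaussian entries of variance $g^2/N$, and put $W_{t+L}=W_t$. The orbit of $x\in\R^N$ is
\begin{equation}\label{eq:dyn}
x_0=x,\qquad x_{t+1}=\sigma(W_tx_t).
\end{equation}
Time counts layers, and the deep network is the map $f(x)=x_L$. The case $L=1$ is the classical random recurrent network.

We use the normalized inner product $\ip xy=x^{\top}y/N$ and its norm $|x|$. The largest absolute entry of $x$ is $\|x\|_\infty$, and $\|\cdot\|$ is the operator norm. Diagonal matrices are identified with vectors, so $|\Lambda|$ is the root mean square of the diagonal of $\Lambda$.

For two orbits, define
\[
\Lambda_t(x,y)=\operatorname{diag}\int_0^1\sigma'\big(W_t(x_t+\tau(y_t-x_t))\big)\,d\tau,\qquad
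J_t(x,y)=\Lambda_{t-1}(x,y)W_{t-1}\cdots\Lambda_0(x,y)W_0 .
\]
Then $y_t-x_t=J_t(x,y)(y-x)$. The matrix $J_L(x,0)$ is the local linear operator of~\cite{DTVV}. We write $\Lambda_t(x)=\Lambda_t(x,x)$, and $J_t(x)=J_t(x,x)$ for the Jacobian.

\begin{assumption}\label{ass}
The function $\sigma$ is odd and $C^2$, both $\sigma$ and $\sigma''$ are bounded, and $|\sigma'|\le1$. With $Z$ standard normal, the map $Q(s)=\Ex\,\sigma(g\sqrt s Z)^2$ has a fixed point $q>0$ with $|Q'(q)|<1$.
\end{assumption}

Section~\ref{sec:cases} verifies this for $\tanh$ and every $g>1$. Put $\xi=g\sqrt q Z$ and
\begin{equation}\label{eq:lambda}
a=\Ex\,\sigma'(\xi),\qquad \kappa=Q'(q)=\frac{\Ex\,\xi\sigma(\xi)\sigma'(\xi)}q,\qquad
\lambda=\tfrac12\log\big(g^2\,\Ex\,\sigma'(\xi)^2\big).
\end{equation}

\begin{lemma}\label{lem:herm}
We have $g|a|<1$ and $\lambda>0$. If $\xi,\xi'$ are jointly Gaussian copies of $\xi$ with correlation $\tau$, then
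\[
|\Ex\,\sigma(\xi)\sigma(\xi')|\le q\big(g^2a^2+(1-g^2a^2)\tau^2\big)|\tau|.
\]
\end{lemma}
\begin{proof}
The Hermite expansion gives $\Ex\,\sigma(\xi)\sigma(\xi')=q\sum_{p\text{ odd}}\beta_p\tau^p$, where $\beta_p\ge0$, $\sum\beta_p=1$, $\beta_1=g^2a^2$ and $\sum p\beta_p=e^{2\lambda}$. Since $\sigma$ is not linear, $\beta_1<1$.
\end{proof}

\subsection{Extensive Chaos of Deep Neural Dynamics}

Let $\gamma$ be the centered Gaussian measure on $\R^N$ with covariance $qI$, and let $s_1\ge s_2\ge\cdots$ denote singular values.

\begin{theorem}[Extensive chaos]\label{thm:main}
Under Assumption~\ref{ass}, for every $\eps>0$ there are $c,C>0$, independent of $N$, such that the following hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(a)] For all $x$ outside a set of $\gamma$-measure at most $e^{-cN}$, and all $t\le e^{cN}$,
\[
\big||x_t|^2-q\big|\le\eps,\qquad
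e^{(\lambda-\eps)t}\le s_{\lceil cN\rceil}(J_t(x))\le s_1(J_t(x))\le Ce^{(\lambda+\eps)t}.
\]
\item[(b)] The map $f$ has an ergodic invariant probability measure $\mu$ with Kolmogorov--Sinai entropy at least $cN$. Its $\lceil cN\rceil$ largest Lyapunov exponents, per layer, lie in $[\lambda-\eps,\lambda+\eps]$.
\end{enumerate}
\end{theorem}

The cube $X=[-\sup\sigma,\sup\sigma]^N$ absorbs every orbit, so the global attractor is $\mathcal A=\bigcap_jf^j(X)$.

\begin{corollary}\label{cor}
There is $c>0$ such that, with probability tending to one,
\[
cN\le h_{\rm top}(f|_{\mathcal A})\le LN\log(3g),\qquad cN\le\overline{\dim}_{\rm box}\,\mathcal A\le N .
\]
Moreover, every continuous storage function $V$ with $V\circ f\le V$ is constant on a compact invariant set of entropy at least $cN$.
\end{corollary}
\begin{proof}
The measure $\mu$ is supported on $\mathcal A$, so the variational principle gives the lower bound on the entropy. By Lemma~\ref{lem:stab} below, $f$ is $(3g)^L$-Lipschitz, and (F6) gives the other bounds. Finally, $\int(V-V\circ f)\,d\mu=0$. By ergodicity and continuity, $V$ is constant on the support of $\mu$.
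\end{proof}

\begin{remark}
The plan of the proof is as follows. We follow a disc of dimension $k$, a small multiple of $N$. While the disc expands at the mean-field rate, small pieces of it stay nearly flat. All orbits in one piece then share a description with $O(kN)$ bits. Such a description cannot make many more than $k$ nearly orthogonal orbits atypical (Lemma~\ref{lem:many}). But every subset of the piece whose volume is not exponentially small contains that many nearly orthogonal orbits. So the atypical subset is exponentially small (Lemma~\ref{lem:loss}), and the rest keeps expanding.
\end{remark}

\subsection{Linear Stability and Mean-Field Recursions}\label{sec:mf}

\begin{lemma}\label{lem:stab}
There are $\alpha,C>0$ and $\rho\in(0,1)$ with $|\kappa|\le\rho^3$, and an event $\Omega$ of probability $1-o(1)$, on which $\|W_t\|\le3g$ and
\begin{equation}\label{eq:stab}
\|(a+\Gamma_{t+j-1})W_{t+j-1}\cdots(a+\Gamma_t)W_t\|\le C\rho^{2j}
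\end{equation}
for all $t,j$ and all diagonal matrices with $\|\Gamma_i\|\le4$ and $|\Gamma_i|\le\alpha$.
\end{lemma}
\begin{proof}
Let $P$ be a product of $j\ge1$ consecutive weights, with $j$ fixed. By (F5), with probability $1-o(1)$ we have $\|P\|\le(j+2)g^j$, and $\operatorname{tr}P/N\to0$ in probability. The law of $P$ is invariant under orthogonal conjugation. Hence $\ip y{Px}\to0$ in probability, uniformly over deterministic unit vectors $x,y$.

Where all $\|W_t\|\le3g$, the quantity $\ip y{Px}$ is a Lipschitz function of the weights. Extend it to all weights and apply (F1). On this set it exceeds a given $\eta/2$ in absolute value with probability at most $e^{-c(\eta,j)N}$. The unit vectors with at most $\alpha N$ nonzero entries have a $\frac14$-net of size $e^{C\alpha\log(1/\alpha)N}$. So for small $\alpha$, with probability $1-o(1)$, every submatrix of $P$ with at most $\alpha N$ rows and columns has norm at most $\eta$.

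Each $\Gamma_i$ is the sum of a matrix of norm at most $\sqrt\alpha$ and a sparse matrix with at most $\alpha N$ nonzero entries. Expand the product in~\eqref{eq:stab} accordingly. The terms with no small factor and at most one sparse factor contribute at most $Cj^3(g|a|)^{j-1}$. Fix $j$ so that this is at most $\frac14$. The other terms contribute at most $C(j)(\eta+\sqrt\alpha)$, which is at most $\frac14$ for small $\eta$ and $\alpha$. Thus every product of $j$ factors has norm at most $\frac12$, and the lemma follows.
\end{proof}

\paragraph{Parameters.}
We may assume $\eps\le\lambda/100$ and prove Theorem~\ref{thm:main} with $2\eps$ in place of $\eps$. Put $\lambda'=\lambda-2\eps$. We choose the following constants in order, each in terms of the earlier ones:
\begin{itemize}
\item a small $\theta>0$;
\item a large integer $\ell$, and $n=O(\log\ell)$ such that $\rho^n\le\ell^{-30}$ and $e^{\eps n/2}\ge\ell^{34}$;
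\item a small $r>0$, and then a small $\delta>0$.
\end{itemize}
None of them depends on $N$, which is taken large last. Let $m$ be the least multiple of $n$ that is at least $\frac65\lambda^{-1}\log(1/\delta)$, and put
\[
k=\lceil\sqrt\delta\,N\rceil,\qquad B=\lceil10k\log(1/\delta)\rceil,\qquad R=\ell^{64}B,\qquad \delta_j=\delta e^{-\lambda'j}.
\]
Taking $\delta$ small makes $Rm/N$ as small as we wish. Constants $C,c$ do not depend on $\ell,r,\delta,N$. Those in Lemma~\ref{lem:mf}(b), and in the verification of its hypotheses, do not depend on $\theta$ either. Constants $C_\ell,c_\ell$ may depend on $\ell$ and $r$, but not on $\delta$ or $N$. From now on we work on $\Omega$.

\begin{definition}
A pair $(u,v)$ is \emph{$\omega$-Gaussian} for a linear map $G$ with values in $\R^N$ if the empirical law of the $N$ coordinate pairs of $(Gu,Gv)$ is within quadratic Wasserstein distance $\omega$ of the centered Gaussian law whose covariance is $g^2$ times the Gram matrix of $(u,v)$. For vectors at time $j$, the map is $W_j$ unless stated otherwise.
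\end{definition}

For $G=W_j$, moving $u$ and $v$ by $\eta$ changes $\omega$ by at most $C\eta$.

\begin{lemma}\label{lem:mf}
(a) Suppose that $|x_0|^2$ and $|y_0|^2$ are within $2\ell^{-29}$ of $q$, and that $(x_j,y_j)$ is $2\ell^{-29}$-Gaussian for $j<t$. Then $||x_j|^2-q|\le\ell^{-28}$ for $j\le t$. If also $\theta<|x_i-y_i|\le3g\theta$ for some $i$, then $|\ip{x_j}{y_j}|\le\ell^{-28}$ for $i+C\log\ell\le j\le t$.

(b) For $t_1\le j\le t$, let $x_j$ be an orbit segment with $||x_j|^2-q|\le\theta$. Let $v_{t_1}\ne0$ and
\begin{equation}\label{eq:att}
v_{j+1}=\Lambda_jW_jv_j,\qquad\Lambda_j\text{ diagonal},\quad\|\Lambda_j\|\le1,\quad|\Lambda_j-\sigma'(W_jx_j)|\le C\theta .
\end{equation}
For $\beta\in\{0,1\}$, put $\mu_j=\sum_{i=t_1}^j\rho^{j-i}|v_i|$ and $\omega_j=\theta^{1/4}+\beta\rho^{(j-t_1)/2}$. Suppose that each $(x_j,v_j/\mu_j)$ is $C\omega_j^2$-Gaussian and that $|\ip{x_{t_1}}{v_{t_1}}|\le C\omega_{t_1}|v_{t_1}|$. Then
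\begin{equation}\label{eq:up}
|v_{t+1}|\le Ce^{(\lambda+\eps/2)(t+1-t_1)}|v_{t_1}| .
\end{equation}
If $\beta=0$ or $t-t_1\ge n-1$, then also
\begin{equation}\label{eq:low}
\max_{t_1\le j\le t}|v_j|\le2|v_t|\quad\Longrightarrow\quad|v_{t+1}|\ge e^{\lambda-\eps/2}|v_t| .
\end{equation}
\end{lemma}
\begin{proof}
(a) The function $\sigma(h)\sigma(h')$ is Lipschitz. So the Gram matrix of $(x_j,y_j)$ follows the Gaussian recursion with error $O(\ell^{-29})$ per step. Since $|\kappa|<1$, the squared norms stay within $O(\ell^{-29})$ of $q$. At time $i$ the correlation lies in $[0,1-c\theta^2]$. By Lemma~\ref{lem:herm}, it then decreases geometrically in absolute value until it is $O(\ell^{-29})$.

(b) Couple the coordinates of $(W_jx_j,W_jv_j/\mu_j)$ with the Gaussian pair $(h,w)$. The inequality $\|Yw\|_{L^2}\le\|Y\|_{L^4}\|w\|_{L^4}$, applied to the bounded variable $Y=\Lambda_j-\sigma'(h)$, shows that $v_{j+1}/\mu_j$ is within $C\omega_j$ of $\sigma'(h)w$ in $L^2$. Split $w$ into a multiple of $h$ and an independent part. This gives
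\begin{align*}
|\ip{x_{j+1}}{v_{j+1}}-\kappa\ip{x_j}{v_j}|&\le C\omega_j\mu_j,\\
\big||v_{j+1}|-e^\lambda|v_j|\big|&\le C\omega_j\mu_j+C|\ip{x_j}{v_j}| .
\end{align*}
For $i\le j$ we have $\omega_i\mu_i\le\rho^{-3(j-i)/2}\omega_j\mu_j$. As $|\kappa|\le\rho^3$, the first line yields $|\ip{x_j}{v_j}|\le C\omega_j\mu_j$. Hence
\[
\big||v_{j+1}|-e^\lambda|v_j|\big|\le C\omega_j\max_{i\le j}|v_i| .
\]
For small $\theta$ and large $n$ this gives~\eqref{eq:low}. It also shows that the running maximum grows by a factor of at most $e^\lambda+C\omega_j$ at step $j$, which gives~\eqref{eq:up}.
\end{proof}

\subsection{Families of Orbits with a Short Description}

A \emph{query algorithm} is a deterministic Borel procedure that chooses vectors $z$ one at a time and is told $W_0z,\dots,W_{L-1}z$. When it must choose objects satisfying closed and bounded conditions, it takes the lexicographically first choice, and halts if there is none. Let $S$ be the span of its at most $M$ queries, padded to dimension $M$. Each vector of the Gram--Schmidt basis of $S$ is determined by the earlier answers. So in this basis, each $W_t|_S$ is an $N\times M$ matrix with independent centered Gaussian entries of variance $g^2$.

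For a family $u=(u(s))_{s\in I}$ of vectors, put
\[
\|u\|_F^2=\sum_s|u(s)|^2,\qquad\|u\|_\op=\sup\Big\{\Big|\sum_sc_su(s)\Big|:\sum_sc_s^2\le1\Big\}.
\]
For a linear map $\Delta$, let $\|\Delta\|_F$ be its Hilbert--Schmidt norm, so that $\|\Delta u\|_F\le\|\Delta\|_F\|u\|_\op$. Let $[w]$ be the number $w$ clipped to $[-\ell,\ell]$, and put
\[
\tilde\sigma(h)=\sigma(h)-ah,\qquad\psi(h,w)=(\sigma'(h)-a)[w].
\]

\begin{lemma}\label{lem:reg}
Fix a query algorithm with $M\le c_\ell N$.

(a) With probability at least $1-\exp(-c\ell^{-62}N)$, all pairs in the unit ball of $S$ are $\ell^{-31}$-Gaussian for every $W_t$.

(b) On $\Omega$, outside an event of probability $e^{-2BN}$, each $W=W_t$ has the properties below. Here $U\le\ell^{25}$ is any positive integer, and $u$ is any family of at most $2R$ vectors in $S$ with $\|u\|_\op\le U$ and $||u(s)|^2-q|\le1/\ell$.
\begin{enumerate}
\item[(R1)] There is a linear map $G$ on $S$ with $\|W|_S-G\|_F\le3g\sqrt B$, for which all pairs in the unit ball are $\ell^{-31}$-Gaussian.
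\item[(R2)] Suppose that for each $s$ we have $|\ip{u(s)}{u(s')}|\le1/\ell$ for all but two indices $s'$. Then $\tilde\sigma(Wu)=\nu+e$, where $\|\nu\|_\op\le C(1+U/\sqrt\ell)$ and $\|e\|_F\le CU\sqrt B$.
\item[(R3)] Let $v$ be any family in the unit ball of $S$. After at most $R/\ell$ indices are discarded, $\psi(Wu,Wv)=\nu+e$, where $\|\nu\|_\op\le C\ell^3U$ and $|e(s)|\le C/\ell$ for each $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a fixed pair, the Wasserstein distance has mean $o(1)$ by (F3), and it is $2$-Lipschitz in $W|_S$ for $\|\cdot\|_F$. Apply (F1) and take a union bound over an $\ell^{-40}$-net of pairs, which has size $e^{C_\ell M}$. To pass from the net to all pairs, use $\|W|_S\|\le3g$, which fails with probability at most $e^{-cN}$.

(b) By (F1), if a set of linear maps has Gaussian measure at least $\frac12$, then
\begin{equation}\label{eq:iso}
W|_S\text{ is within $3g\sqrt B$ of that set, except with probability $e^{-4BN}$.}
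\end{equation}
Together with (a), this gives (R1).

For (R2) and (R3), choose among the allowed families a net that approximates each member vector within $\ell^{-40}$. It has size at most $e^{C_\ell MR}\le e^{BN}$, and the approximation errors can be absorbed in $e$. So it suffices to treat families with fixed coordinates, using~\eqref{eq:iso} once for each.

For (R2), let $G$ be a Gaussian map. The rows of the $N\times|I|$ array $\tilde\sigma(Gu)$ are independent and centered. Their Hermite expansions have only odd terms, and the linear coefficients $h_s$ are $O(1/\ell)$ by the choice of $a$. So the covariance of a row has entries
\[
h_sh_{s'}\tau_{ss'}+O(|\tau_{ss'}|^3),
\]
where $\tau$ is the correlation matrix of $u$. We have $\|\tau\|\le CU^2$ and $\sum_{s'}\tau_{ss'}^2\le CU^2$. Bounding the cubic part by its row sums shows that the covariance has norm at most $C(1+U^2/\ell)$. Every unit linear combination of the entries of a row is a $2U$-Lipschitz function of the corresponding row of $G$. By (F2), $\|\tilde\sigma(Gu)\|_\op\le C(1+U/\sqrt\ell)$ with probability at least $\frac12$. Take such a $G$ near $W|_S$ by~\eqref{eq:iso}, and put $\nu=\tilde\sigma(Gu)$.

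For (R3), let $Y\subset S$ be spanned by the eigenvectors of $\sum_sv(s)\ip{v(s)}\cdot$ with eigenvalues above $\ell^6U^2$. Let $u',v'$ be the projections of $u,v$ onto $Y^\perp$. Then
\[
\|v'\|_\op\le\ell^3U,\qquad\|u-u'\|_F^2\le U^2\dim Y\le2R\ell^{-6}.
\]
Discard the at most $2R/\ell^2$ indices with $|u(s)-u'(s)|>\ell^{-2}$. For the others, replacing $u$ by $u'$ changes $\psi$ by at most $C/\ell$.

Condition on $W|_Y$. This fixes $\phi(s)=W(v(s)-v'(s))$, which has norm at most $3g$ on $\Omega$. For a Gaussian map $G$ on $S\cap Y^\perp$, let $\nu$ be the family $\psi(Gu',\phi+Gv')$ minus its mean. The Lipschitz constant in (F2) is now $C\ell^3U$, so $\|\nu\|_\op\le C\ell^3U$ with probability at least $\frac12$. Take such a $G$ near $W$ by~\eqref{eq:iso}. Replacing $G$ by $W$ changes the family by at most $C\ell^3U\sqrt B\le C\ell^{-4}\sqrt R$ in $\|\cdot\|_F$. Hence at most $CR/\ell^6$ members change by more than $1/\ell$, and we discard them.

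It remains to bound the mean. For real numbers $\phi$ and $w$,
\[
\big|[\phi+w]-[\phi]-w1_{|\phi|\le\ell/2}\big|\le2|w|(|\phi|+|w|)/\ell .
\]
If $(h,w)$ is a coordinate of $(Gu'(s),Gv'(s))$, then $\Ex(\sigma'(h)-a)=O(1/\ell)$, and $\Ex(\sigma'(h)-a)w=0$ because $\sigma'$ is even. So the mean is at most $C(1+|\phi|)/\ell$ in each coordinate. Its norm is at most $C/\ell$, and we absorb it in $e$.
\end{proof}

The next lemma is the probabilistic core of the proof. Its failure probability is exponentially small in $N^2$.

\begin{lemma}\label{lem:many}
Fix an algorithm with at most $CRm$ queries that computes $2R$ orbit segments $x_j(s)$, $t-2n\le j\le t$, grouped into $R$ pairs. For some indices $s$ it may also compute diagonal matrices $\Lambda_j(s)$ and vectors $v_j(s)$, starting from a nonzero vector at time $t_1=t-n+1$. On $\Omega$, outside an event of probability $e^{-2BN}$, the following implication holds. Suppose that:
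\begin{enumerate}
\item[(i)] $||x_j(s)|^2-q|\le\ell^{-2}$, and $|\ip{x_j(s)}{x_j(s')}|\le\ell^{-2}$ for $s,s'$ in different pairs;
\item[(ii)] some family $u$ has $\|u\|_\op\le2\sqrt q\,\ell^{24}$ and $|x_{t-2n}(s)-u(s)|\le2\ell^{-5}$ for all $s$;
\item[(iii)] the sequences $v_j(s)$ satisfy~\eqref{eq:att}.
\end{enumerate}
Then at least one pair is $C\ell^{-31}$-Gaussian at time $t$ and has all its sequences $v_j(s)$ satisfying~\eqref{eq:up} and~\eqref{eq:low}.
\end{lemma}
\begin{proof}
We extend the algorithm so that it also constructs and queries the vectors $u_j,p_j,b_j$ below, and we apply Lemma~\ref{lem:reg}(b) to the extended algorithm. It can choose the decompositions in (R2) and (R3) itself, since they involve only answers that it has received.

For a diagonal $\Lambda$ with $\|\Lambda\|\le1$, and vectors $u$ and $z$, the definition of $\psi$ gives
\begin{equation}\label{eq:split}
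\Lambda Wz=(a+\Gamma)Wz+|z|\,\psi(Wu,Wz/|z|),\qquad\|\Gamma\|\le4,\quad|\Gamma|\le|\Lambda-\sigma'(Wu)|+C/\ell,
\end{equation}
with $\Gamma$ diagonal and $0/0=0$. Indeed, clipping affects at most a fraction $C/\ell^2$ of the coordinates.

\emph{The orbits.} We construct decompositions $x_j=u_j+p_j$, starting from one as in (ii). At each step we discard the indices with $|p_j(s)|>\ell^{-4}$. By (i), the remaining vectors $u_j(s)$ satisfy the conditions on norms and inner products in (R2).

Write $x_{j+1}=\sigma(W_ju_j)+\Lambda W_jp_j$, where $|\Lambda-\sigma'(W_ju_j)|\le C|p_j|$. Apply (R2) to the first term, and \eqref{eq:split} and (R3) to the second. We obtain $x_{j+1}=u_{j+1}+p_{j+1}$ with
\begin{align*}
u_{j+1}(s)&=aW_ju_j(s)+\nu(s)+|p_j(s)|\,\nu'(s),\\
p_{j+1}(s)&=(a+\Gamma_j(s))W_jp_j(s)+e(s)+|p_j(s)|\,e'(s).
\end{align*}
Let $U_j=\max(1,\|u_j\|_\op)$. The last two terms of the first line form a family of operator norm at most $C(1+U_j/\sqrt\ell)$. Those of the second line have Frobenius norm at most $CU_j\sqrt B+C\|p_j\|_F/\ell$. Variation of constants, \eqref{eq:stab} and induction on $i=j-(t-2n)$ give
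\[
U_j\le C(1+\rho^i\ell^{24}),\qquad\|p_j\|_F\le C(\rho^i\ell^{-5}+\ell^{-32})\sqrt R .
\]
In particular $U_j\le\ell^{25}$, and each step discards at most $CR/\ell$ indices.

For $j\ge t-n$ we get $U_j\le C$ and $\|p_j\|_F\le C\ell^{-32}\sqrt R$. Let $G_j$ be the map in (R1) for $W_j$. Apart from $CR/\ell^2$ indices for each such $j$,
\begin{equation}\label{eq:close}
|p_j(s)|+|(W_j-G_j)u_j(s)|\le\ell^{-31}.
\end{equation}
So any two remaining orbits form a $C\ell^{-31}$-Gaussian pair at time $t$.

\emph{The sequences $v_j$.} Apply~\eqref{eq:split} and (R3) to $v_j(s)$, with decomposition $\nu''_j+e''_j$. Suppressing $s$, write $v_j=b_j+z_j$, where $b_{t_1}=0$ and
\[
b_{j+1}=aW_jb_j+|v_j|\nu''_j,\qquad z_{j+1}=(a+\Gamma_j)W_jz_j+\Gamma_jW_jb_j+|v_j|e''_j .
\]
Here $|\Gamma_j|\le C\theta\le\alpha$ and $|\nu''_j(s)|\le C$. Since $|v_i|\le\rho^{i-j}\mu_j$, the bound~\eqref{eq:stab} shows that the family $b_j/\mu_j$ has operator norm at most $C\ell^3$ and members of norm at most $C$. By (R1), $|(W_j-G_j)b_j|\le\mu_j/\ell$, apart from $R/\ell$ indices for each $j$.

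For the remaining indices, $(u_j,b_j/\mu_j)$ is $(C/\ell)$-Gaussian, by~\eqref{eq:close}. H\"older's inequality then gives $|\Gamma_jW_jb_j|\le C\sqrt\theta\,\mu_j$. By~\eqref{eq:stab},
\[
|z_j|\le C\rho^{2(j-t_1)}|v_{t_1}|+C\sqrt\theta\sum_{i<j}\rho^{2(j-i)}\mu_i\le C(\rho^{j-t_1}+\sqrt\theta)\mu_j .
\]
Thus Lemma~\ref{lem:mf}(b) applies with $\beta=1$. In total we have excluded at most $CnR/\ell<R$ indices, so some pair remains.
\end{proof}

\subsection{Geometry of Expanding Discs}

Fix a subspace $E$ of dimension $k$. Write $P_Y$ for the orthogonal projection onto a subspace $Y$. Fix a point $x^\circ$ with
\begin{equation}\label{eq:center}
\big||x^\circ|^2-q\big|+|P_Ex^\circ|\le\ell^{-29}.
\end{equation}
All initial points below lie in the plane $x^\circ+E$, and $\vol$ is (outer) Lebesgue measure on this plane or on $E$. Let $\cD$ be the closed disc of radius $2\delta$ about $x^\circ$ in the plane.

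\begin{definition}
A pair $x,y\in\cD$, possibly with $x=y$, is \emph{tame at time $t$} if:
\begin{enumerate}
\item[(T1)] $(x_t,y_t)$ is $2\ell^{-29}$-Gaussian.
\item[(T2)] If $|x_j-y_j|\le\theta$ for all $j\le t$, then $|J_{t+1}(x,y)v|\ge e^{\lambda'}|J_t(x,y)v|$ for all $v\in E$.
\item[(T3)] If $t\ge n-1$, $z\in\{x,y\}$, and diagonal matrices satisfy $\|\Lambda_j\|\le1$ and $|\Lambda_j-\Lambda_j(z)|\le r$, then $\|\Lambda_tW_t\cdots\Lambda_{t-n+1}W_{t-n+1}\|\le e^{(\lambda+\eps)n}$.
\end{enumerate}
It is \emph{strictly tame at time $t$} if the same holds with $\ell^{-29}$ in (T1), with $j<t$ and the rate $\lambda-\eps$ in (T2), and with $2r$ in (T3). It is \emph{tame before $t$} if it is tame at all times less than $t$. A point $x$ is tame if $(x,x)$ is.
\end{definition}

Define the metrics
\[
d_t(x,y)=\max\Big\{\max_{j\le t}\frac{|x_j-y_j|}{\delta_{t-j}},\ \max_{j<t}\frac{\|W_j(x_j-y_j)\|_\infty}{\sqrt{\delta_{t-j}}}\Big\}.
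\]
They satisfy $d_{t+1}\ge e^{\lambda'/2}d_t$. Let $\cN_t(A,\eta)$ be the open $\eta$-neighborhood of $A$ in the plane for $d_t$.

\begin{lemma}\label{lem:dist}
Let $(x,y)$ be tame before $t$, with $|x_j-y_j|\le\theta$ for $j<t$. Let $v_j=J_j(x,y)v$, where $0\ne v\in E$. Suppose that $v'_{j+1}=\Lambda'_jW_jv'_j$ for $j\ge t_0$, where $\eta_j=\|\Lambda'_j-\Lambda_j(x,y)\|\le\delta^{1/9}$. Then for $t_0\le j\le t$,
\[
\frac{|v'_j-v_j|}{|v_j|}\le C_\ell\Big(e^{4\eps(j-t_0)}\frac{|v'_{t_0}-v_{t_0}|}{|v_{t_0}|}+\sum_{i=t_0}^{j-1}e^{4\eps(j-i)}\eta_i\Big).
\]
\end{lemma}
\begin{proof}
By (T2) applied to $y-x$, we have $|x_j-y_j|\le Ce^{-\lambda'(t-j)}$. So $|\Lambda_j(x,y)-\Lambda_j(x)|\le r$ except in the last $C_\ell$ steps. By (T3), a product of $i$ consecutive matrices $\Lambda_j(x,y)W_j$ has norm at most $C_\ell e^{(\lambda+\eps)i}$. For small $\delta$, Gronwall's inequality bounds the corresponding primed product by $C_\ell e^{(\lambda+2\eps)i}$. Now use
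\[
v'_{j+1}-v_{j+1}=\Lambda'_jW_j(v'_j-v_j)+(\Lambda'_j-\Lambda_j(x,y))W_jv_j
\]
together with $|v_i|\le e^{-\lambda'(j-i)}|v_j|$.
\end{proof}

In particular, let $x$ be tame before $t$, and suppose that $\|W_j(z_j-x_j)\|_\infty\le5\sqrt{\delta_{t-j}}$ for $j<t$ and $z\in\{y,y'\}$. Since $4\eps<\lambda'/2$, the lemma gives
\begin{equation}\label{eq:flat}
|J_j(y,y')v-J_j(x)v|\le C_\ell\sqrt\delta\,|J_j(x)v|\qquad(v\in E,\ j\le t).
\end{equation}
Taking $v=y'-y$ shows that the image of a small $d_t$-ball is nearly flat.

The next lemma converts approximation in $|\cdot|$ into approximation in $\|\cdot\|_\infty$ at a small cost.

\begin{lemma}\label{lem:round}
Given $C$, for all small $\eta>0$ and all $N$ there is a list of at most $\exp(\eta^{3/4}N)$ vectors such that every $z$ with $|z|\le C\eta$ is within $\sqrt\eta/2$ of one of them in $\|\cdot\|_\infty$. We call that vector the \emph{label} of $z$ at scale $\eta$.
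\end{lemma}
\begin{proof}
Round $z/\sqrt\eta$ to a nearest integer vector. The sum of the absolute values of its entries is at most $h=4C^2\eta N$. There are at most $(e(2N+h)/h)^h$ such integer vectors.
\end{proof}

For $x$ tame before $t$, define
\begin{align*}
\cE_t(x)&=\{v\in E:|J_t(x)v|\le\delta\},\\
\cK_t(x)&=\{v\in\cE_t(x):\|W_jJ_j(x)v\|_\infty\le\sqrt{\delta_{t-j}}\text{ for all }j<t\}.
\end{align*}
For a set $A$ of such points, let $\cV_t(A)$ be the supremum of $\sum_{x\in F}\vol\cE_t(x)$ over subsets $F\subset A$ that are \emph{separated}, meaning that their pairwise $d_t$-distances exceed $1$. It is essential that the constants in the next lemma do not grow with $t$.

\begin{lemma}\label{lem:pack}
Let $A$ consist of points that are tame before $t$.
\begin{enumerate}
\item[(a)] If $x\in A$ and $y\in x+\cK_t(x)$, then $|y_j-x_j|\le2\delta_{t-j}$ for $j\le t$.
\item[(b)] $\cV_t(A)\le e^{4k}\vol\bigcup_{x\in A}(x+\cK_t(x))$.
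\item[(c)] $\vol\cN_t(A,1)\le e^{2k}\cV_t(A)$. If $t'\ge t$ and $A'\subset\cN_t(A,1)$ consists of points tame before $t'$, then $\cV_{t'}(A')\le e^{6k}\cV_t(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $v_j=J_j(x)(y-x)$ and $e_j=y_j-x_j-v_j$. By (T2), $|v_j|\le\delta_{t-j}$. Compare $\sigma(W_jy_j)$ with $\sigma(W_jx_j+W_jv_j)$, and expand the latter to first order. The remainder is at most $C\|W_jv_j\|_\infty|v_j|$, so
\[
e_{j+1}=\Lambda'_jW_je_j+O(\delta_{t-j}^{3/2}),\qquad\|\Lambda'_j\|\le1,\quad|\Lambda'_j-\Lambda_j(x)|\le C(|v_j|+|e_j|).
\]
By induction and (T3),
\[
|e_j|\le C_\ell\sum_{i<j}e^{(\lambda+\eps)(j-i)}\delta_{t-i}^{3/2}\le C_\ell\delta_{t-j}^{3/2}\le\delta_{t-j}.
\]

(b) A sequence of labels at the scales $\delta_{t-j}$, $j<t$, takes at most $\exp(C\delta^{3/4}N)\le e^{k/10}$ values. Partition $\frac12\cE_t(x)$ by the labels of $W_jJ_j(x)v$. The difference of two vectors in the same part lies in $\cK_t(x)$. Hence
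\[
\vol\cK_t(x)\ge2^{-k}e^{-k/10}\vol\cE_t(x).
\]
Now let $F\subset A$ be separated, fix $y$, and consider the points $x\in F$ with $y\in x+\cK_t(x)$. Using (a), group them by the labels of $W_j(x_j-y_j)$. Within a group the second maximum in $d_t$ is at most $1$, so the first exceeds $1$. Fix a member $x$ of the group. By~\eqref{eq:flat} and (T2), in the norm $|J_t(x)\cdot|$ the group is $0.8\delta$-separated and lies within $4.4\delta$ of $x$. It therefore has at most $12^k$ members. So the sets $x+\cK_t(x)$, $x\in F$, overlap at most $12^ke^{k/10}$ times. Finally, $24e^{1/5}<e^4$.

(c) Let $F$ be a maximal separated subset of $A$. Every $x'\in\cN_t(A,1)$ is within $d_t$-distance $2$ of some $x\in F$. By~\eqref{eq:flat}, $x'\in x+4\cE_t(x)$, which proves the first claim. If $x'\in A'$, then also $\cE_{t'}(x')\subset\cE_t(x')\subset2\cE_t(x)$. So $x'+\cK_{t'}(x')\subset x+6\cE_t(x)$, and (b) gives the second claim.
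\end{proof}

\subsection{Exclusion of Atypical Orbits}

\begin{lemma}\label{lem:loss}
There is an event $\Omega'\subset\Omega$ of probability $1-o(1)$ on which the following holds for every $x^\circ$ satisfying~\eqref{eq:center}, every $t_*\ge0$ and every $t\in[t_*+m,t_*+m+n]$. Let $z$ be tame before $t_*$. Let $\cC\subset\{x:d_{t_*}(x,z)\le5\}$ be a Borel set in which all pairs are tame before $t$. Then one can remove from $\cC$ a Borel set of volume at most $\delta^{k/20}\vol\cE_{t_*}(z)$ so that all remaining pairs are strictly tame at time $t$.
\end{lemma}
\begin{proof}
Call a pair in $\cC$ \emph{bad} if it is not strictly tame at time $t$, and suppose that no set of the stated volume meets every bad pair. We will select $R$ bad pairs, describe them briefly, and contradict Lemma~\ref{lem:many}.

\emph{Step 1: distant points become nearly orthogonal.} Call $x,y\in\cC$ \emph{distant} if $|J_{t_*}(z)(x-y)|>\delta^{11/10}$. Then $|x_{t_*}-y_{t_*}|\ge\delta^{11/10}/2$ by~\eqref{eq:flat}. By (T2), their distance first exceeds $\theta$ within $1.13\lambda^{-1}\log(1/\delta)$ further steps. At that time it is at most $3g\theta$. Since $m\ge1.2\lambda^{-1}\log(1/\delta)$, Lemma~\ref{lem:mf}(a) gives
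\begin{equation}\label{eq:orth}
|\ip{x_j}{y_j}|\le\ell^{-28},\qquad\big||x_j|^2-q\big|\le\ell^{-28}\qquad(t-2n\le j\le t).
\end{equation}

\emph{Step 2: few points correlate with a given subspace.} Let $\dim Y\le d:=2\ell^{16}B$, and put
\[
\cC_Y=\{x\in\cC:|P_Yx_{t-2n}|>\ell^{-5}\}.
\]
Let $F$ be a maximal set of mutually distant points in $\cC_Y$. Enlarge $Y$ to dimension $d$ and put $\tau=\sqrt2\,\ell^{-9}$. By (F4), for some unit vector $w\in Y$ there are $h\ge|F|e^{-d\tau^2}$ points $x\in F$ with $\ip w{x_{t-2n}}\ge\ell^{-5}\tau$. Summing these $h$ states and using~\eqref{eq:orth} gives
\[
2h^2\ell^{-28}\le2qh+h^2\ell^{-28}.
\]
Hence $|F|\le2q\ell^{28}e^{4B/\ell^2}\le\delta^{-k/40}$. The points that are not distant from a given point have volume at most $\delta^{k/10}\vol\cE_{t_*}(z)$. So $\cC_Y$, together with the points that are not distant from one of $2R$ given points, has volume at most $\delta^{k/20}\vol\cE_{t_*}(z)$.

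\emph{Step 3: selecting the pairs.} Choose $R$ bad pairs one at a time, in $\ell^{48}$ batches of $\ell^{16}B$ pairs. At each stage, let $Y$ be the span of the states at time $t-2n$ of the points already chosen in the current batch. By Step 2 and our supposition, we can choose a bad pair whose points lie outside $\cC_Y$ and are distant from all earlier points. For each of its points $x$, put $u=x_{t-2n}-P_Yx_{t-2n}$. These vectors form $2\ell^{48}$ orthogonal families, so $\|u\|_\op\le2\sqrt q\,\ell^{24}$.

\emph{Step 4: describing the pairs.} We give a query algorithm the numbers $t\bmod L$ and $t-t_*$, and the following data.

First, we give $z_{t_*}$ and an isometry from $\R^k$ onto $J_{t_*}(z)E$, both to accuracy $\delta^2$, the latter in operator norm. For each chosen point $x$ we give a coordinate vector in $\R^k$ to the same accuracy. By~\eqref{eq:flat}, this specifies a point $\hat x_{t_*}$ within $C_\ell\delta^{3/2}$ of $x_{t_*}$. The algorithm computes its orbit $\hat x_j$. By (T3) and induction,
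\[
|\hat x_j-x_j|\le C_\ell\delta^{3/2}e^{(\lambda+\eps)(m+n)}\le\delta^{1/4}\qquad(t_*\le j\le t).
\]

Second, we give the labels of $W_j(x_j-\hat x_j)$ at scale $\delta^{1/4}$. For each chosen pair, the algorithm then knows $\Lambda_j(x,y)$, $\Lambda_j(x)$ and $\Lambda_j(y)$ within $C\delta^{1/8}$ in operator norm. It clips all approximate diagonal matrices to $[-1,1]$.

Third, for each pair we name one strict condition that fails and give a witness.
\begin{itemize}
\item For (T1), no witness is needed.
\item For (T2), take a violating sequence $v_j=J_j(x,y)v$ with $|v_{t_*}|=1$. By~\eqref{eq:flat}, one more coordinate vector specifies $v_{t_*}$ within $C_\ell\sqrt\delta$. The algorithm propagates it with the approximate matrices, obtaining $\hat v_j$. By Lemma~\ref{lem:dist}, the relative error up to time $t$ is at most $C_\ell\delta^{1/8}e^{4\eps m}\le\delta^{1/20}$. One more step gives $|\hat v_{t+1}-v_{t+1}|\le C\delta^{1/20}|v_t|$. Since $|v_j|$ increases up to time $t$, the sequence $\hat v_j$ violates~\eqref{eq:low}.
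\item For (T3), failing at $x$ say, give the labels of $\Lambda_j-\Lambda_j(x)$ at scale $r$. For small $r$, the approximate product $\hat P$ has norm at least $e^{(\lambda+\eps)n}-1$. Divide the coordinates into $\ell^{66}$ nearly equal blocks, and fix a $\frac12$-net of the unit sphere of each block. Some net vector $v$ has $|\hat Pv|\ge\ell^{-33}\|\hat P\|/2$, and we name it. Since $e^{\eps n/2}\ge\ell^{34}$, the sequence started from $v$ at time $t-n+1$ violates~\eqref{eq:up}.
\end{itemize}

All these data come from finite lists that do not depend on the weights, on $x^\circ$ or on $t_*$. The logarithm of the number of descriptions is at most
\[
3Nk\log(1/\delta)+CRk\log(1/\delta)+CRN\big(m\delta^{3/16}+nr^{3/4}+\ell^{-66}\big)\le BN,
\]
by the order in which the parameters were chosen.

Let $\Omega'$ be the part of $\Omega$ on which the implication of Lemma~\ref{lem:many} holds for every description. Then $\Omega\setminus\Omega'$ has probability at most $e^{-BN}$. Our description satisfies (i) by~\eqref{eq:orth}, (ii) by Step 3, and (iii) by construction. Yet each pair violates the conclusion of that lemma. This is impossible on $\Omega'$.
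\end{proof}

\begin{lemma}\label{lem:start}
Fix $x^\circ$ satisfying~\eqref{eq:center}. On $\Omega$, outside an event of probability $e^{-c_\ell N}$, all pairs in $\cD$ are strictly tame at all times $t<m$.
\end{lemma}
\begin{proof}
Describe a single pair and a witness as in Step 4, but start at time $0$, where the plane is deterministic. Use accuracy $\delta^K$, where the constant $K\ge8$ satisfies $m(3g)^m\le\delta^{-K/16}$. Lipschitz bounds alone then give the orbits within $\delta^{K/2}$. Labels give the diagonal matrices within $C\delta^{K/4}$, and hence the images of a unit vector $v\in E$ within $\delta$.

Each of these algorithms makes $O(m)$ queries, and their number is at most
\[
\exp\big(CN(\sqrt\delta\log(1/\delta)+m\delta+nr^{3/4}+\ell^{-66})\big).
\]
So the conclusion of Lemma~\ref{lem:reg}(a) holds for all of them, outside an event of probability $e^{-c_\ell N}$. This gives strict (T1), and Lemma~\ref{lem:mf}(a) controls the norms. Strict (T3) follows from~\eqref{eq:up} with $\beta=1$, as in Step 4. For $v\in E$, condition~\eqref{eq:center} lets us use Lemma~\ref{lem:mf}(b) with $t_1=0$ and $\beta=0$. Induction with~\eqref{eq:low} gives $|\hat v_{j+1}|\ge e^{\lambda-\eps/2}|\hat v_j|$, and strict (T2) follows.
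\end{proof}

\subsection{From Finite to Infinite Time}\label{sec:end}

Put $d_j=0$ for $j<0$. Call a set $A\subset\cD$ \emph{$t$-tame} if, for every $j<t$, all pairs $x,y\in A$ with $d_{n\lfloor j/n\rfloor-m}(x,y)\le3$ are tame at time $j$. Every point of such a set is tame before $t$.

\begin{lemma}\label{lem:step}
On $\Omega'$, let $t\ge m$ be a multiple of $n$, and let $A$ be a Borel set such that $\cN_t(A,\frac12)$ is $t$-tame. Then there is a Borel set $A'\subset A$ such that $\cN_{t+n}(A',1)$ is $(t+n)$-tame and
\[
\vol(A\setminus A')\le e^{-15k}\,\cV_{t-m}(A).
\]
\end{lemma}
\begin{proof}
Let $F$ be a maximal separated subset of $A$ for $d_{t-m}$. For $z\in F$, let $\cC_z=\{x\in A:d_{t-m}(x,z)\le5\}$. Pairs in $\cC_z$ have $d_{t-n-m}\le10e^{-\lambda'n/2}\le3$, so they are tame before $t$. Apply Lemma~\ref{lem:loss} to $\cC_z$ successively at the times $t,\dots,t+n-1$, with $t_*=t-m$. Remove all the resulting sets from $A$ to obtain $A'$. The volume bound holds because $n\delta^{k/20}\le e^{-15k}$.

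The set $\cN_{t+n}(A',1)$ lies in $\cN_t(A,\frac12)$, so it is $t$-tame. Take $x',y'$ in it with $d_{t-m}(x',y')\le3$, and choose $x,y\in A'$ within $d_{t+n}$-distance $1$ of them. Then $d_{t-m}(x,y)\le4$, so $x$ and $y$ lie in a common $\cC_z$. Thus $(x,y)$ is tame before $t$ and strictly tame at each time $j\in[t,t+n)$.

We show by induction that $(x',y')$ is tame at these times. Conditions (T1) and (T3) pass from $(x,y)$ to $(x',y')$, because the orbits differ by at most $\delta$. For (T2), suppose $|x'_i-y'_i|\le\theta$ for all $i\le j$. By (T2) at earlier times, $|x'_i-y'_i|\le\theta e^{-\lambda'}$ for $i<j$. So $|x_i-y_i|\le\theta$ for $i<j$, and strict (T2) applies to $(x,y)$ at time $j$. By Lemma~\ref{lem:dist} and one further step,
\[
|J_i(x',y')v-J_i(x,y)v|\le C_\ell\sqrt\delta\,|J_j(x,y)v|\qquad(i=j,\,j+1).
\]
For small $\delta$, this gives (T2) for $(x',y')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
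Condition~\eqref{eq:center} fails on a set of $\gamma$-measure at most $e^{-c_\ell N}$. Call $x^\circ$ \emph{good} if it satisfies~\eqref{eq:center} and the conclusion of Lemma~\ref{lem:start}. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the event $\Omega'$ holds and the good points have $\gamma$-measure at least $1-e^{-c_\ell N}$. Fix such weights and a good $x^\circ$. Let $A_m$ be the disc of radius $\delta$ about $x^\circ$. Then $\cN_m(A_m,1)\subset\cD$ is $m$-tame, and $\cV_0(A_m)\le3^k\vol A_m$.

\emph{(a)} Iterating Lemma~\ref{lem:step} gives sets $A_m\supset A_{m+n}\supset\cdots$. By Lemma~\ref{lem:pack}(c), each step removes volume at most
\[
e^{-15k}e^{6k}3^k\vol A_m\le e^{-3k}\vol A_m .
\]
So all but a fraction $e^{-2k}$ of the points of $A_m$ are tame before time $e^k$. For these points, Lemma~\ref{lem:mf}(a) bounds $|x_t|^2-q$. Condition (T2) gives $s_k(J_t(x))\ge e^{\lambda't}$, and (T3) gives $s_1(J_t(x))\le C_\ell e^{(\lambda+\eps)t}$.

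On the ball $|x|\le2\sqrt q$, a translation of length at most $\delta$ changes the density of $\gamma$ by a factor of at most $e^{C\delta N}$. Average over such translations in $E$. The set of points that violate the bounds then has $\gamma$-measure at most
\[
e^{-cN}+e^{C\delta N}\big(e^{-c_\ell N}+e^{-2k}\big)\le e^{-k}.
\]

\emph{(b)} To continue forever, we enlarge the surviving set from time to time. Let $t\ge m$ be a multiple of $n$. Call a Borel set $A$ of positive volume \emph{thick at time $t$} if $\cN_t(A,1)$ is $t$-tame and
\[
\cV_{t-m}(A)\le e^{6k}\vol A .
\]
The disc $A_m$ is thick at time $m$. Put $H=nN$. We claim that if $A$ is thick at time $t$, then some set $A'$ with $\vol A'\ge\frac12\vol A$ is thick at time $t+H$.

Let $A^{(0)}=A$ and $A^{(i)}=\cN_t(A,i/16)$ for $1\le i\le8$. By Lemma~\ref{lem:pack}(c) at time $t-m$, we have $\vol A^{(8)}\le e^{8k}\vol A$. Hence some $i\le7$ satisfies $\vol A^{(i+1)}\le e^k\vol A^{(i)}$. Apply Lemma~\ref{lem:step} $N$ times, starting from $A^{(i)}$, and call the result $A'$. By Lemma~\ref{lem:pack}(c), each step removes volume at most
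\[
e^{-15k}e^{6k}\cV_{t-m}(A)\le e^{-3k}\vol A .
\]
So $\vol A'\ge\frac12\vol A^{(i)}$. If $x\in A'$ and $y\in x+\cK_{t+H-m}(x)$, then Lemma~\ref{lem:pack}(a) gives
\[
d_t(x,y)\le C\sqrt N\,e^{-\lambda'(H-m)}<\tfrac1{16},
\]
so $y\in A^{(i+1)}$. By Lemma~\ref{lem:pack}(b),
\[
\cV_{t+H-m}(A')\le e^{4k}\vol A^{(i+1)}\le2e^{5k}\vol A'\le e^{6k}\vol A' .
\]
This proves the claim. Thus for arbitrarily large $t$ there is a $t$-tame set $T_t$ of volume at least $2^{-t/H}\vol A_m$.

Let $\eta=\delta/(3g\sqrt N)$, and suppose that $x,y\in T_t$ satisfy $|x_j-y_j|\le\eta$ for all $j\le t$. If their distance has grown by a factor of at least $e^{\lambda'}$ at each step before time $j<t$, then $d_j(x,y)\le1$. The pair is then tame at time $j$, and the growth continues. By induction, $|x-y|\le\eta e^{-\lambda't}$.

Comparing volumes, $T_t$ contains at least $c(N)\,2^{-t/H}e^{\lambda'kt}$ points whose orbits are pairwise $\eta$-separated at some time up to $t$. Each layer is $3g$-Lipschitz, so their $f$-orbits are separated at the scale $\eta(3g)^{-L}$, which does not depend on $t$. Apply (F6) on a closed ball that contains $\cD$ and $X$. It gives an $f$-invariant limit of averages along these orbits, with entropy at least
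\[
L\big(\lambda'k-H^{-1}\log2\big)\ge L\lambda k/2 .
\]

Finally, fix $j$ and consider the closed set of points $z$ with $s_k(J_j(z))\ge e^{\lambda'j}$ and $s_1(J_j(z))\le C_\ell e^{(\lambda+\eps)j}$. By (T2) and (T3), it contains $f^i(x)$ whenever $x\in T_t$ and $iL+j\le t$. So it has full limit measure, for every $j$. The $k$ largest exponents therefore lie in $[\lambda',\lambda+\eps]$ almost everywhere. Entropy is the average of the entropies of the ergodic components, so one component has all the required properties.
\end{proof}

\section{Case Studies}\label{sec:cases}

\paragraph{Sigmoidal activations.}
Let $\sigma$ satisfy the smoothness and symmetry conditions of Assumption~\ref{ass}. Suppose that it is increasing, strictly concave on $(0,\infty)$, and has $\sigma'(0)=1$. This includes $\tanh$. Then $Q(s)/s$ decreases strictly from $g^2$ to $0$, so every $g>1$ gives a unique fixed point $q>0$. For $h\ne0$ we have $0<h\sigma(h)\sigma'(h)<\sigma(h)^2$, and hence $0<\kappa<1$. Theorem~\ref{thm:main} therefore covers the whole range $g>1$ in which chaos was predicted.

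\paragraph{Closed-form exponents.}
For $\sigma(h)=\operatorname{erf}(\sqrt\pi h/2)$, formula~\eqref{eq:lambda} becomes $\lambda=\log g-\frac14\log(1+\pi g^2q)$. Monotonicity of $\sigma$ is not needed. For $\sigma=\sin$, the map $Q(s)=(1-e^{-2g^2s})/2$ is increasing and strictly concave. So Assumption~\ref{ass} holds for all $g>1$, with $\lambda=\log g+\frac12\log(1-q)$.

\section{Conclusions}

We have proved that random deep neural dynamical systems in discrete time are extensively chaotic for every gain above one. Their entropy, their attractor dimension and their number of unstable directions are proportional to the width, with no noise added to the dynamics.

The result has three limits. The constant $c$ is small, and we do not identify the full Lyapunov spectrum predicted in~\cite{Clark,WD}. For typical initial conditions we reach time $e^{cN}$, and we do not prove that the measure $\mu$ attracts a set of positive volume. Finally, the proof does not cover biases or continuous time.

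\section*{Appendix}
\subsection*{Mathematical Background}

Facts (F1)--(F4) are standard; see~\cite{Ver} for the concentration and covering arguments.

\begin{enumerate}
\item[(F1)] Let $Z$ be a standard Gaussian vector. If a set has probability at least $\frac12$, then $Z$ is at Euclidean distance more than $\tau$ from it with probability at most $e^{-\tau^2/2}$. A $1$-Lipschitz function of $Z$ deviates from its mean, or its median, by more than $\tau$ with probability at most $2e^{-\tau^2/2}$.

\item[(F2)] Let $a_1,\dots,a_N$ be independent centered random vectors in $\R^d$, with $d\le N$. Suppose that every unit linear combination of the entries of $a_i$ is a $K$-Lipschitz function of a standard Gaussian vector. Then, with probability at least $\frac12$,
\[
\Big\|\frac1N\sum_i\big(a_ia_i^\top-\Ex\,a_ia_i^\top\big)\Big\|\le CK^2\sqrt{d/N}.
\]
This follows from Bernstein's inequality and a net of the unit sphere.

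\item[(F3)] The expected quadratic Wasserstein distance between a centered Gaussian law on $\R^2$ and the empirical law of $N$ independent samples tends to zero, uniformly over bounded covariances.

\item[(F4)] Fix $\tau\in(0,\frac14]$. For large $d$, the first coordinate of a uniform unit vector in $\R^d$ exceeds $\tau$ with probability at least $e^{-d\tau^2}$.

\item[(F5)] The normalized trace and the operator norm of any fixed polynomial in the matrices $W_t/g$ and their transposes converge in probability to those of the same polynomial in free circular elements. This is the theorem of Schultz~\cite{Schultz}, applied to the symmetric and antisymmetric parts. A word of length $j\ge1$ in free circular elements, without adjoints, has trace zero and norm at most $j+1$. Indeed, write each circular element as a creation operator plus an annihilation operator, using orthogonal families of vectors for the two kinds. Only $j+1$ terms of the expanded word are nonzero.

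\item[(F6)] Let $f$ be a continuous map of a compact metric space, and let $F_T$ be $(T,\eta)$-separated sets along a sequence $T\to\infty$. Some weak limit of the uniform averages over the first $T$ iterates of $F_T$ is invariant and has entropy at least $\limsup T^{-1}\log|F_T|$. If $f$ is $K$-Lipschitz with $K\ge1$, then $h_{\rm top}(f)$ is at most $\log K$ times the upper box dimension of the space. See~\cite[Sections 4.5 and 3.2]{KH}.
\end{enumerate}

\end{document}
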